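# Proving Convergence of SGD with Teleportation Using a Single Step

Claude

*Autonomous unpublished manuscript*

## Abstract

Teleportation uses a symmetry of the loss to move the parameters to a steeper point before each gradient step. Zhao, Gower, Walters and Yu proved that stochastic gradient descent (SGD) with teleportation makes the gradient small on an entire orbit of the symmetry group. Their proof, like related analyses of ordinary SGD, combines the inequalities from all iterations using geometric weights. We show that the inequality from one iteration is enough, namely the first at which the expected loss fails to drop by a prescribed amount. This proves the theorem with its original assumptions and constants. The proof uses no weights, geometric series, or estimates of powers and logarithms, and it applies to every constant learning rate.

## 1 Introduction

Parameters related by a symmetry have equal loss, but their gradients can differ greatly in size. Symmetry teleportation (Zhao et al., 2022) exploits this by taking each gradient step from the steepest point of the current orbit. The main theorem of Zhao et al. (2024, Theorem 3.1) gives a guarantee for this method on smooth non-convex losses. At one of the first $T$ iterations, the largest squared gradient norm on the orbit has expectation $O(1/\sqrt T)$.

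The theorem does not assume that the stochastic gradients have bounded variance, and this is the source of its difficulty. The noise is bounded in terms of the current loss, and the noise can in turn increase the loss. An analysis of the whole run must control this feedback, which compounds geometrically.

The conclusion, however, concerns only the best iteration. We therefore look at the first iteration at which the expected loss drops by at most a fraction $1/T$ of the initial optimality gap. Until then the expected loss has only decreased, so the bound on the noise has not grown. A small drop together with small noise forces a small gradient.

This paper provides:

- a self-contained proof of the theorem of Zhao et al. (2024), in which one choice of index replaces the weighted summation and all the estimates that follow it;
- a bound for every constant learning rate, from the same proof;
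- an extension to expected smoothness and to arbitrary moves that do not increase the loss.

## 2 Related Work

**Teleportation.** Armenta et al. (2023) apply symmetry transformations to network weights, and Zhao et al. (2022) choose the transformation to maximize the gradient norm. The theorem proved here is due to Zhao et al. (2024), as is the observation that invariance of the loss lets the usual one-step analysis of SGD survive teleportation. Mishkin et al. (2025) study teleportation over sublevel sets of convex functions.

**SGD without bounded variance.** Under bounded variance, an unweighted telescoping sum gives the $O(1/\sqrt T)$ rate (Ghadimi & Lan, 2013). When the noise grows with the loss, the closest earlier analysis is that of Khaled & Richtárik (2020). Our one-step inequality is a case of theirs, and we reprove it for completeness. They sum it with geometric weights, following Stich (2019). Garrigos & Gower (2023) and Zhao et al. (2024) do the same. Dutta et al. (2023) unroll the recursion, and Kawamoto & Iiduka (2025) bound all the expected gaps using an exponential factor. Each of these arguments estimates a product of per-step growth factors. No such product arises in ours.

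**Sufficient decrease.** A function that is bounded below cannot keep dropping by a fixed amount. This is the classical basis of complexity bounds for gradient descent (Nesterov, 2004). It is also standard to use descent to keep deterministic iterates in the initial sublevel set, where loss-dependent quantities are bounded (Li et al., 2023; Mishkin et al., 2025). We apply these two ideas to an initial segment of the sequence of *expected* losses. For other alternatives to telescoping in stochastic optimization, see the expected-complexity analyses in Berahas et al. (2026). We do not know of an earlier proof of the present theorem, or of its counterpart for ordinary SGD, by our argument.

## 3 Theoretical Guarantees from a Single Step

This section states the theorem, explains the choice of step, and gives an extension. Complete proofs are in Appendices A and B.

**Symmetry teleportation.** Let $\mathcal L(w)=\mathbb E_{\xi\sim\mathcal D}[\mathcal L(w,\xi)]$ be a real-valued loss on $\mathbb R^d$ with a minimizer $w^*$. Let a group $G$ act on $\mathbb R^d$ with $\mathcal L(g\cdot w)=\mathcal L(w)$ for all $g$ and $w$. The action need not be linear, and it need not preserve the individual losses $\mathcal L(\cdot,\xi)$. A function is *$\beta$-smooth* if its gradient is $\beta$-Lipschitz, where $\beta>0$.

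### 3.1 Teleportation and SGD

From a possibly random point $w^0$, SGD with teleportation and learning rate $\eta$ iterates

$$
g^t\in\arg\max_{g\in G}\|\nabla\mathcal L(g\cdot w^t)\|^2,
\qquad
w^{t+1}=g^t\cdot w^t-\eta\nabla\mathcal L(g^t\cdot w^t,\xi^t).
\tag{1}
$$

Each sample $\xi^t\sim\mathcal D$ is independent of everything chosen before it. As in Zhao et al. (2024), the maximizer is assumed to exist. The points $g^t\cdot w^t$ are understood to be measurable, so that expectations are defined. Write

$$
\delta_t=\mathbb E[\mathcal L(w^t)-\mathcal L(w^*)],
\qquad
r_t=\mathbb E\Big[\max_{g\in G}\|\nabla\mathcal L(g\cdot w^t)\|^2\Big],
\qquad
\sigma^2=\mathcal L(w^*)-\mathbb E\Big[\inf_w\mathcal L(w,\xi)\Big].
$$

All three quantities are nonnegative.

**Theorem 3.1 (Smooth non-convex).** *Suppose each $\mathcal L(\cdot,\xi)$ is $\beta$-smooth. For every $\eta>0$ and every integer $T\ge1$, the iterates (1) satisfy*

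$$
\min_{0\le t<T} r_t\le\frac{\delta_0}{\eta T}+\beta^2\eta\,(\delta_0+\sigma^2).
\tag{2}
$$

*In particular, for $T\ge2$ and $\eta=\frac1{\beta\sqrt{T-1}}$,*

$$
\min_{0\le t<T}\mathbb E\Big[\max_{g\in G}\|\nabla\mathcal L(g\cdot w^t)\|^2\Big]
\le\frac{2\beta}{\sqrt{T-1}}\,\mathbb E[\mathcal L(w^0)-\mathcal L(w^*)]+\frac{\beta\sigma^2}{\sqrt{T-1}}.
\tag{3}
$$

Inequality (3) is exactly Theorem 3.1 of Zhao et al. (2024). Their proof and ours both begin by using smoothness twice to obtain

$$
\eta r_t\le(\delta_t-\delta_{t+1})+\beta^2\eta^2(\delta_t+\sigma^2).
\tag{4}
$$

Their proof then multiplies (4) by $(1+\beta^2\eta^2)^{-(t+1)}$, telescopes, and compares the minimum with a weighted average. It goes on to sum the geometric series of weights and to show, using logarithmic inequalities, that $(1+\beta^2\eta^2)^{-T}\le\frac12$ at the chosen learning rate.

We instead take the first $s$ with $\delta_s-\delta_{s+1}\le\delta_0/T$. This condition bounds the first term on the right of (4). Because $s$ is the first such index, $\delta_s\le\delta_0$, which bounds the second term. The two bounds together give (2).

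### 3.2 Teleportation and expected smoothness

The choice of $s$ uses only that the gaps $\delta_t$ are finite and nonnegative. It therefore also works for the general noise model of Khaled & Richtárik (2020), and for teleportation that is inexact or occasional. Below, $\mathbb E_t$ denotes expectation conditional on the history up to and including the choice of $u^t$.

**Proposition 3.2 (Expected smoothness).** *Let $\mathcal L$ be $\beta$-smooth, and let $w^{t+1}=u^t-\eta v^t$, where $\mathcal L(u^t)\le\mathcal L(w^t)$. Suppose that for constants $A,B,C\ge0$,*

$$
\mathbb E_t[v^t]=\nabla\mathcal L(u^t),
\qquad
\mathbb E_t\|v^t\|^2\le2A\big(\mathcal L(u^t)-\mathcal L(w^*)\big)+B\|\nabla\mathcal L(u^t)\|^2+C.
$$

*If $\eta>0$ and $\beta B\eta\le1$, then for every integer $T\ge1$,*

$$
\min_{0\le t<T}\mathbb E\|\nabla\mathcal L(u^t)\|^2\le\frac{2(1+T\beta A\eta^2)}{\eta T}\,\delta_0+\beta C\eta.
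$$

For ordinary SGD, where $u^t=w^t$, Theorem 2 of Khaled & Richtárik (2020) states this bound with $(1+\beta A\eta^2)^T$ in place of $1+T\beta A\eta^2$. The proposition implies their bound by Bernoulli's inequality.

## 4 Discussion

To bound the best iterate of SGD with teleportation, one never needs to know how fast the expected loss can grow. A good iterate occurs no later than the first step at which the expected loss fails to decrease. Its index $s$ is deterministic, so the proof needs no theory of stopping times. The algorithm does not have to compute $s$.

Weighted summation still gives information that our argument does not. It bounds a weighted average of the $r_t$, and hence the gradient at a randomly selected iterate. If its geometric series is kept exact, it also improves the constant $2$ in (3) to $e/(e-1)$. Our contribution is a simpler proof of the stated theorem, and we claim no new convergence rate.

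## References

- M. Armenta, T. Judge, N. Painchaud, Y. Skandarani, C. Lemaire, G. Gibeau Sanchez, P. Spino, and P.-M. Jodoin. Neural teleportation. *Mathematics*, 11(2):480, 2023.
- A. S. Berahas, L. Cao, and K. Scheinberg. Stochastic and noisy oracles in smooth continuous optimization. arXiv:2610.41086, 2026.
- A. Dutta, E. H. Bergou, S. Boucherouite, N. Werge, M. Kandemir, and X. Li. Demystifying the myths and legends of nonconvex convergence of SGD. arXiv:2310.12969, 2023.
- G. Garrigos and R. M. Gower. Handbook of convergence theorems for (stochastic) gradient methods. arXiv:2301.11235, 2023.
- S. Ghadimi and G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM Journal on Optimization*, 23(4):2341–2368, 2013.
- Y. Kawamoto and H. Iiduka. Convergence analysis of SGD under expected smoothness. arXiv:2510.20608, 2025.
- A. Khaled and P. Richtárik. Better theory for SGD in the nonconvex world. arXiv:2002.03329, 2020.
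- H. Li, J. Qian, Y. Tian, A. Rakhlin, and A. Jadbabaie. Convex and non-convex optimization under generalized smoothness. *NeurIPS*, 2023.
- A. Mishkin, A. Bietti, and R. M. Gower. Level set teleportation: An optimization perspective. *AISTATS*, 2025. arXiv:2403.03362.
- Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
- S. U. Stich. Unified optimal analysis of the (stochastic) gradient method. arXiv:1907.04232, 2019.
- B. Zhao, N. Dehmamy, R. Walters, and R. Yu. Symmetry teleportation for accelerated optimization. *NeurIPS*, 2022. arXiv:2205.10637.
- B. Zhao, R. M. Gower, R. Walters, and R. Yu. Improving convergence and generalization using parameter symmetries. *ICLR*, 2024. arXiv:2305.13404.

# APPENDIX

Appendix A proves Theorem 3.1 from the definition of smoothness, without relying on any cited result. Appendix B proves Proposition 3.2, which the theorem does not use.

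## A Teleportation and SGD

We may assume that $\delta_0$ and $\sigma^2$ are finite, since otherwise (2) and (3) are trivial. We begin with the standard estimate for one step.

**Lemma A.1 (One step).** *If each $\mathcal L(\cdot,\xi)$ is $\beta$-smooth, then for all $u\in\mathbb R^d$ and $\eta>0$,*

$$
\mathbb E_\xi\big[\mathcal L\big(u-\eta\nabla\mathcal L(u,\xi)\big)\big]+\eta\|\nabla\mathcal L(u)\|^2
\le\mathcal L(u)+\beta^2\eta^2\big(\mathcal L(u)-\mathcal L(w^*)+\sigma^2\big).
$$

*Proof.* For $f=\mathcal L(\cdot,\xi)$, integrating the gradient along a segment gives

$$
\big|f(u-v)-f(u)+\langle\nabla f(u),v\rangle\big|\le\tfrac\beta2\|v\|^2
\qquad\text{for all }v\in\mathbb R^d.
\tag{5}
$$

In particular, $\nabla\mathcal L(u,\xi)$ is integrable. Averaging (5) over $\xi$ shows that $\nabla\mathcal L(u)=\mathbb E_\xi[\nabla\mathcal L(u,\xi)]$ and that (5) also holds for $f=\mathcal L$.

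With $f=\mathcal L(\cdot,\xi)$ and $v=\nabla f(u)/\beta$, inequality (5) gives $\inf f\le f(u)-\frac1{2\beta}\|\nabla f(u)\|^2$. Averaging over $\xi$,

$$
\mathbb E_\xi\|\nabla\mathcal L(u,\xi)\|^2\le2\beta\big(\mathcal L(u)-\mathcal L(w^*)+\sigma^2\big).
\tag{6}
$$

With $f=\mathcal L$ and $v=\eta\nabla\mathcal L(u,\xi)$, the average of (5) gives

$$
\mathbb E_\xi\big[\mathcal L\big(u-\eta\nabla\mathcal L(u,\xi)\big)\big]
\le\mathcal L(u)-\eta\|\nabla\mathcal L(u)\|^2+\tfrac{\beta\eta^2}2\,\mathbb E_\xi\|\nabla\mathcal L(u,\xi)\|^2.
$$

Substituting (6) proves the lemma. ∎

**Theorem 3.1 (restated).** *If each $\mathcal L(\cdot,\xi)$ is $\beta$-smooth, then the iterates (1) satisfy*

$$
\min_{0\le t<T}r_t\le\frac{\delta_0}{\eta T}+\beta^2\eta(\delta_0+\sigma^2).
$$

*For $T\ge 2$ and $\eta=\frac1{\beta\sqrt{T-1}}$, the right side is at most $\frac{\beta(2\delta_0+\sigma^2)}{\sqrt{T-1}}$.*

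*Proof.* Condition on the history before $\xi^t$ is drawn, and apply Lemma A.1 at $u=g^t\cdot w^t$. At this point $\mathcal L(u)=\mathcal L(w^t)$ and $\|\nabla\mathcal L(u)\|^2=\max_g\|\nabla\mathcal L(g\cdot w^t)\|^2$. Subtracting $\mathcal L(w^*)$ and taking total expectations gives

$$
\delta_{t+1}+\eta r_t\le\delta_t+\beta^2\eta^2(\delta_t+\sigma^2).
$$

Thus every $\delta_t$ is finite, and (4) holds.

Let $s$ be the first index in $\{0,\dots,T-1\}$ with

$$
\delta_s-\delta_{s+1}\le\delta_0/T.
$$

It exists, because $T$ drops each larger than $\delta_0/T$ would make $\delta_T$ negative. All drops before $s$ are positive, so $\delta_s\le\delta_0$. Hence (4) at $t=s$ gives

$$
\eta r_s\le\frac{\delta_0}T+\beta^2\eta^2(\delta_0+\sigma^2).
$$

Dividing by $\eta$ proves the first claim. For $\eta=\frac1{\beta\sqrt{T-1}}$ we have $\frac1{\eta T}\le\beta^2\eta=\frac\beta{\sqrt{T-1}}$, which proves the second. ∎

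## B Teleportation and expected smoothness

*Proof of Proposition 3.2.* We may assume that $\delta_0<\infty$. Apply (5) with $f=\mathcal L$, $u=u^t$ and $v=\eta v^t$. The assumptions on $v^t$ give

$$
\mathbb E_t[\mathcal L(w^{t+1})]+\eta\Big(1-\frac{\beta B\eta}2\Big)\|\nabla\mathcal L(u^t)\|^2
\le\mathcal L(u^t)+\beta\eta^2\Big(A\big(\mathcal L(u^t)-\mathcal L(w^*)\big)+\frac C2\Big).
$$

Use $\beta B\eta\le1$ on the left and $\mathcal L(u^t)\le\mathcal L(w^t)$ on the right, and take total expectations. It follows that every $\delta_t$ is finite and that

$$
\frac\eta2\,\mathbb E\|\nabla\mathcal L(u^t)\|^2\le(\delta_t-\delta_{t+1})+\beta\eta^2\Big(A\delta_t+\frac C2\Big).
$$

Choose $s<T$ as in Appendix A, so that $\delta_s-\delta_{s+1}\le\delta_0/T$ and $\delta_s\le\delta_0$. Then

$$
\mathbb E\|\nabla\mathcal L(u^s)\|^2\le\frac{2\delta_0}{\eta T}+2\beta A\eta\,\delta_0+\beta C\eta,
$$

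which is the stated bound. ∎
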